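# Counting Updates: A Short Proof of Representation Transfer for Sequential Multi-Task Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays $N$ linear bandit tasks in turn, for $\tau$ rounds each. The task parameters lie in an unknown $m$-dimensional subspace of $\mathbb R^d$. Duong, Wang and Zhang (2024) showed that on ellipsoidal action sets, with no task diversity assumption, their algorithm BOSS has meta-regret $\tilde O(Nm\sqrt\tau+N^{2/3}\tau^{2/3}dm^{1/3}+Nd^2+\tau md)$. We give a short, self-contained proof for the same algorithm and parameters. It consists of one single-task estimate and one count of updates, and uses no surrogate costs, importance weights, principal angles or online-learning regret theorem. Counting also shows that experts are unnecessary. A learner that keeps only the span of its surprising estimates attains the smaller bound $\tilde O(Nm\sqrt\tau+d\sqrt{mN\tau}+Nd^2)$, and its updates are counted by expanding one determinant.

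## 1 Introduction

A recommender that serves one user after another should improve as it goes. If each session is a linear bandit and preferences depend on a few common features, then early sessions can reveal which directions are worth exploring in later ones.

In the standard model there are $N$ tasks of horizon $\tau$, whose parameters $\theta_1,\dots,\theta_N\in\mathbb R^d$ share an $m$-dimensional subspace. Solving the tasks separately costs $\tilde O(Nd\sqrt\tau)$ regret, while a learner that is told the subspace pays $\tilde O(Nm\sqrt\tau)$. The difficulty is that a new direction may appear at any time, and a learner that explores only known directions will not see it.

Duong et al. (2024) obtained the first nontrivial guarantee for arbitrary task sequences. Their analysis passes through a true cost, a surrogate cost and an importance-weighted cost, and then invokes the regret theorem for Hedge. Duong et al. (2026) improved the rate with a different algorithm, by invoking a regret theorem for online principal component analysis (PCA). This leads us to ask:

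> *Can representation transfer without task diversity be proved directly, with no reduction to an online learning theorem?*

It can. We show that the excess regret of a task is controlled by the expected progress the learner makes in that task, and that total progress is bounded on every run with accurate estimates.

Theorem 1 is the main theorem of Duong et al. (2024), proved in this way from Lemmas 1 and 2. Theorem 2 is a separate route to the same rate, and in fact to a better one. It replaces the expert set by a single growing subspace and uses only Lemmas 1 and 3. The outside facts we need are the basic sub-Gaussian bounds, the singular value decomposition and Hadamard's determinant inequality.

### 1.1 Related work

**Sequential representation transfer.** Qin et al. (2022) treat diverse tasks. The works closest to ours are Duong et al. (2024), who introduced BOSS, and Duong et al. (2026), who introduced BRESS. The analysis of BRESS imports the two single-task lemmas of the earlier paper and the guarantee of Warmuth and Kuzmin (2008) for matrix exponential weights. The single-task procedure and its guarantee go back to Rusmevichientong and Tsitsiklis (2010) and, within a subspace, to Yang et al. (2021). We prove both cases at once. Table 1 compares the analyses.

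**Counting mistakes.** Tracking the total weight of a set of experts is the weighted majority argument of Littlestone and Warmuth (1994), which also underlies Hedge (Freund and Schapire, 1997). Paying a factor $1/p$ for feedback seen with probability $p$ comes from label-efficient prediction (Helmbold and Panizza, 1997; Cesa-Bianchi et al., 2004). Lemma 2 applies these two ideas directly to BOSS.

**Growing a span.** Balcan et al. (2015) and Cao et al. (2022) enlarge a learned subspace when a task does not fit it. Geometric bounds for such greedy rules appear in DeVore et al. (2013, Lemma 2.1) and Bhaskara et al. (2019). Lemma 3 is a variant in which each vector has its own error level. Checking for change at a random precision is familiar from non-stationary bandits (Auer et al., 2019).

| Analysis | Algorithm | Regret beyond $Nm\sqrt\tau+Nd^2$ | Tool for learning the subspace |
|---|---|---|---|
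| Duong et al. (2024) | BOSS | $N^{2/3}\tau^{2/3}dm^{1/3}+\tau md$ | Hedge theorem for importance-weighted surrogate costs |
| Duong et al. (2026) | BRESS | $N^{2/3}\tau^{2/3}d+\tau m$ | Online PCA theorem |
| Theorem 1 | BOSS | $N^{2/3}\tau^{2/3}dm^{1/3}+\tau md$ | Total weight stays at least 1 |
| Theorem 2 | SPAN | $d\sqrt{mN\tau}$ | One determinant |

*Table 1: Guarantees without task diversity, up to logarithmic factors.*

## 2 Problem setup

In round $t\le\tau$ of task $n\le N$, the learner plays $A_{n,t}\in\mathcal A$ and observes $\langle A_{n,t},\theta_n\rangle+\eta_{n,t}$. The noise variables are independent, centered and 1-sub-Gaussian. The parameter $\theta_n$ may depend on earlier tasks, but it is fixed before any randomness of task $n$ is drawn. We write $\mathcal F_n$ for the history of the first $n-1$ tasks together with $\theta_n$.

**Assumption 1** (Shared subspace). For some $1\le m<d$ and some $B\in\mathbb R^{d\times m}$ with orthonormal columns, every $\theta_n$ has the form $Bw_n$.

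**Assumption 2** (Ellipsoid and bounded parameters). $\mathcal A=\{a:a^\top M^{-1}a\le1\}$ for a positive definite matrix $M$, and $0<\theta_{\min}\le\|\theta_n\|\le1$ for all $n$.

The meta-regret is
$$R_\tau=\mathbb E\sum_{n=1}^N\sum_{t=1}^\tau\Big(\max_{a\in\mathcal A}\langle a,\theta_n\rangle-\langle A_{n,t},\theta_n\rangle\Big).$$

Let $\lambda_0^2$ and $\lambda_1^2$ be the smallest and largest eigenvalues of $M$. A *frame* is a matrix $U$ with orthonormal columns, and $\operatorname{dist}(x,U)$ is the Euclidean distance from $x$ to its column span. The symbol $\lesssim$ hides constants depending only on $M$ and $\theta_{\min}$. The symbol $\tilde O$ also hides polylogarithmic factors in $N,\tau,d$.

A round costs at most $2\lambda_1$, so every algorithm has $R_\tau\lesssim N\tau$. If $\tau\le d^2$, this gives $R_\tau\lesssim Nd^2$, and both theorems hold whatever is played. **We therefore assume $\tau>d^2$ from now on.**

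## 3 Algorithms

**High-level idea.** The lower level solves one task inside a given subspace and pays for the squared distance from $\theta_n$ to that subspace. The upper level looks at all of $\mathbb R^d$ at random times. A subspace that fits poorly then has a proportionate chance of being corrected, and only a limited amount of correction is possible.

**The lower level.** For a frame $U\in\mathbb R^{d\times k}$ and an integer $u\ge1$, define two procedures.

- $\mathrm{Est}(U,u)$ plays each column of $\lambda_0U$ exactly $u$ times. It returns the least-squares estimate $\hat\theta=U\bar r/\lambda_0$, where $\bar r\in\mathbb R^k$ lists the average rewards.
- $\mathrm{ETC}(U,u)$ runs $\mathrm{Est}(U,u)$ and then repeats an action maximizing $\langle a,\hat\theta\rangle$ over $\mathcal A$. It stops whenever the task ends.

We allow $k=0$, in which case $\hat\theta=0$.

**Lemma 1.** *Fix a task parameter $\theta$ satisfying Assumption 2.*

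1. *Over at most $\tau$ rounds, $\mathrm{ETC}(U,u)$ has expected regret $\lesssim ku+\tau k/u+\tau\operatorname{dist}(\theta,U)^2$.*
2. *For $s>0$, the output of $\mathrm{Est}(I_d,u)$ satisfies $\Pr(\|\hat\theta-\theta\|>s)\le2d\exp\big(-\lambda_0^2us^2/(2d)\big)$.*

The proof is in Appendix A.

**The upper level of BOSS.** The parameters of Duong et al. (2024) are
$$p=\min\Big\{\Big(\frac{2m\sqrt\tau}{N}\Big)^{2/3},1\Big\},\qquad \tau_1=d\Big\lfloor\frac{\min\{d\sqrt{\tau/p},\,\tau\}}{d}\Big\rfloor,\qquad \tau_2=m\lfloor\sqrt\tau\rfloor,$$
$$\varepsilon=\alpha=c_2d\sqrt{\frac{\ln(dN^2)}{\tau_1}},\qquad h=\frac{\tau_2}{\tau}+\frac{m^2}{\tau_2}+\alpha^2 .$$
Here $h$ is their ratio $\mathbf C_{\rm hit}/\mathbf C_{\rm miss}$. They leave the concentration constant $c_2$ unspecified. We take $c_2=4/\lambda_0$, and any larger constant also works.

Their expert set $\mathcal E$ is built from an $\alpha/2$-net, in Frobenius norm, of the ball $\{b\in\mathbb R^{d\times m}:\|b\|_F\le\sqrt m\}$. Each net point is replaced by a nearest frame. The net has at most $(2+4m\sqrt d/\alpha)^{dm}$ points, as a cubic grid of mesh $\alpha/\sqrt{dm}$ provides. Since $\alpha\gtrsim\tau^{-1/2}$, we have $\ln|\mathcal E|=\tilde O(dm)$.

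> **Algorithm 1: BOSS (Duong et al., 2024).** Give every $U\in\mathcal E$ weight 1. In task $n$:
>
> 1. Draw $\hat B_n\in\mathcal E$ with probability proportional to its weight. Independently draw $Z_n\sim\mathrm{Ber}(p)$.
> 2. If $Z_n=0$, run $\mathrm{ETC}(\hat B_n,\tau_2/m)$.
> 3. If $Z_n=1$, run $\mathrm{ETC}(I_d,\tau_1/d)$, obtaining $\hat\theta_n$. Multiply by $2^{h-1}$ the weight of every $U$ with $\operatorname{dist}(\hat\theta_n,U)>\alpha$.

Step 3 is exactly their exponential-weights update, whose loss is $(1-h)\mathbf 1\{\operatorname{dist}(\hat\theta_n,U)>\alpha\}$ and whose learning rate is $\ln2$.

**Lemma 2.** *Let $q_n=\Pr(\operatorname{dist}(\theta_n,\hat B_n)>2\alpha\mid\mathcal F_n)$. If $h\le1/2$, then*
$$\sum_{n=1}^N\mathbb Eq_n\le\frac{4\ln|\mathcal E|+1}{p}.$$

The reason is that an accurate exploration removes at least a fraction $q_n/4$ of the total weight, while one expert keeps weight 1 throughout. Appendix B gives the proof.

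**An upper level without experts.** The rest of this section is needed only for Theorem 2. Fix $\rho>0$, and put $\bar J=\lfloor\tau/d\rfloor$ and $\kappa=2d\lambda_0^{-2}\ln(2dN^2\tau)$.

> **Algorithm 2: SPAN.** Start from $V_0=\{0\}$. In task $n$:
>
> 1. Draw $\xi_n$ uniformly from $(0,1)$. Set $J_n=\min\{\lceil\rho/\xi_n\rceil,\bar J\}$ and $s_n=\sqrt{\kappa/J_n}$.
> 2. Let $v_n$ be the output of $\mathrm{Est}(I_d,J_n)$.
> 3. If $\operatorname{dist}(v_n,V_{n-1})>4s_n$, set $V_n=V_{n-1}+\operatorname{span}(v_n)$. Otherwise set $V_n=V_{n-1}$.
> 4. In the remaining rounds run $\mathrm{ETC}(U_n,\lfloor\sqrt\tau\rfloor)$, where $U_n$ is a frame spanning $V_n$.

Noise can push $\dim V_n$ above $m$, but only by a logarithmic factor.

**Lemma 3.** *Let $0<s\le1$, and let $x_1,\dots,x_k$ be vectors of norm at most 1 in an $m$-dimensional subspace of $\mathbb R^d$. Suppose that for each $i$,*
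$$s_i\ge s,\qquad\|v_i-x_i\|\le s_i,\qquad\operatorname{dist}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big)>4s_i.$$
*Then $k\le m\log_2(1/s)$.*

The proof is in Appendix C.

## 4 Performance Guarantees

**Theorem 1** (Duong et al., 2024). *Under Assumptions 1 and 2, BOSS with the parameters of Section 3 satisfies*
$$R_\tau\le\tilde O\big(Nm\sqrt\tau+N^{2/3}\tau^{2/3}dm^{1/3}+Nd^2+\tau md\big).\tag{1}$$

*Proof.* Condition on $\mathcal F_n$ and apply Lemma 1. If $Z_n=1$, the expected regret of task $n$ is
$$\lesssim\tau_1+\tau d^2/\tau_1\lesssim\tau_1+\tau h.$$
If $Z_n=0$, then since $\operatorname{dist}(\theta_n,\hat B_n)\le1$, it is
$$\lesssim\tau_2+\tau m^2/\tau_2+\tau(4\alpha^2+q_n)\lesssim\tau h+\tau q_n.$$
For $h\le1/2$, summing over tasks and using Lemma 2 gives
$$R_\tau\lesssim Np\tau_1+N\tau h+\frac{\tau(\ln|\mathcal E|+1)}{p}.$$
The same bound holds for $h>1/2$, because then $R_\tau\lesssim N\tau\le2N\tau h$.

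It remains to insert the parameters. Each floor loses at most a factor of 2, so
$$p\tau_1\le d\sqrt{\tau p},\qquad\frac{\tau d^2}{\tau_1}\le2d\sqrt{\tau p}+2d^2,\qquad\tau_2+\frac{\tau m^2}{\tau_2}\le3m\sqrt\tau.$$
Hence $R_\tau\le\tilde O(Nm\sqrt\tau+Nd\sqrt{\tau p}+Nd^2+\tau dm/p)$. The inequalities $p\le(2m\sqrt\tau/N)^{2/3}$ and $1/p\le1+(N/(2m\sqrt\tau))^{2/3}$ now give (1). ∎

**Theorem 2.** *Under Assumptions 1 and 2, SPAN with any $\rho>0$ satisfies*
$$R_\tau\le\tilde O\big(Nm\sqrt\tau+Nd^2+Nd\rho+\tau md/\rho\big).$$
*In particular, the choice $\rho=\sqrt{m\tau/N}$ gives*
$$R_\tau\le\tilde O\big(Nm\sqrt\tau+d\sqrt{mN\tau}+Nd^2\big).\tag{2}$$

**Comparison with earlier upper bounds.** The choice $\rho=1$ already gives (1) with its second term deleted, and it does not require knowing $m$. Bound (2) also implies the BRESS bound, since $2d\sqrt{mN\tau}\le Nd^2+\tau m$. For $N\ge m$, every term of (2) is at most the single-task baseline $Nd\sqrt\tau$.

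**Comparison with lower bounds.** The first two terms of (2) are those of the lower bound $\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$ (Qin et al., 2022; Duong et al., 2026, Theorem C.1). The latter is stated without the norm constraints of Assumption 2, so we do not claim minimax optimality under those constraints.

*Proof of Theorem 2.* Let $G$ be the event that $\|v_n-\theta_n\|\le s_n$ for all $n$. Lemma 1, applied given $\mathcal F_n$ and $\xi_n$, and a union bound yield $\Pr(G^c)\le1/(N\tau)$. On $G$, Lemma 3 applies to the added vectors with $s=\min\{1,\sqrt{\kappa/\tau}\}$. So at most $K=m\log_2(1/s)=\tilde O(m)$ vectors are ever added.

Put $f(\xi)=25\kappa(\xi/\rho+1/\bar J)$, so that $(5s_n)^2\le f(\xi_n)$. Let $E_n$ be the event that $f(\xi_n)<\operatorname{dist}(\theta_n,V_{n-1})^2$, and let $\pi_n=\Pr(E_n\mid\mathcal F_n)$. On $G\cap E_n$ we have $\operatorname{dist}(v_n,V_{n-1})>4s_n$, so $v_n$ is added. Therefore
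$$\sum_n\mathbb E\pi_n=\mathbb E\sum_n\mathbf 1_{E_n}\le K+N\Pr(G^c)\le K+1.\tag{3}$$

On $G$ we also have
$$\operatorname{dist}(\theta_n,V_n)^2\le f(\pi_n).\tag{4}$$
If $\pi_n<1$, this holds even for the smaller space $V_{n-1}$, because $f$ is continuous and increasing and $\xi_n$ is uniform. If $\pi_n=1$, note that step 3 always leaves $\operatorname{dist}(v_n,V_n)\le4s_n$. Thus $\operatorname{dist}(\theta_n,V_n)^2\le(5s_n)^2\le f(1)$.

Apply Lemma 1 given everything before step 4. The expected regret of task $n$ is
$$\lesssim\mathbb E\big[dJ_n+\sqrt\tau\dim V_n+\tau\operatorname{dist}(\theta_n,V_n)^2\big].$$
The last two terms together never exceed $2\tau$, so on $G^c$ they contribute at most 2 to the expected sum over all tasks. For the first term,
$$\mathbb EJ_n=\sum_{j=0}^{\bar J-1}\Pr(J_n>j)\le1+\sum_{j=1}^{\bar J-1}\frac\rho j\le1+\rho(1+\ln\tau).$$
Summing over tasks and using (3) and (4) gives
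$$R_\tau\lesssim Nd\big(1+\rho(1+\ln\tau)\big)+NK\sqrt\tau+\tau\kappa\Big(\frac{K+1}{\rho}+\frac N{\bar J}\Big).$$
The theorem follows from $\kappa=\tilde O(d)$, $K=\tilde O(m)$ and $\bar J\ge\tau/(2d)$. ∎

## 5 Discussion and Future Work

One subspace fits every task exactly, so the learner needs only a bound on its mistakes, and such a bound can be proved by counting. For BOSS the count is the drop in the logarithm of the total weight, which is $\tilde O(dm)$. For SPAN it is the dimension of the learned subspace, which is $\tilde O(m)$.

Both proofs rely on the curvature of the ellipsoid, and they do not cover general action sets. Both also retain the term $Nd^2$, because a single task estimates its parameter only to squared error of order $d^2/\tau$. It would be interesting to know whether pooling estimates across tasks can remove this term by an equally short argument.

## A Proof of Lemma 1: Regret in a single task

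An average of $u$ independent centered 1-sub-Gaussian variables has variance at most $1/u$. It exceeds $z$ in absolute value with probability at most $2e^{-uz^2/2}$ (Lattimore and Szepesvári, 2020, Chapter 5).

The estimate is $\hat\theta=UU^\top\theta+U\zeta/\lambda_0$, where each coordinate of $\zeta\in\mathbb R^k$ is such an average. For $U=I_d$, an error larger than $s$ forces $|\zeta_i|>\lambda_0s/\sqrt d$ for some $i$. A union bound proves item 2.

For item 1, Pythagoras' theorem gives
$$\mathbb E\|\hat\theta-\theta\|^2\le\operatorname{dist}(\theta,U)^2+\frac{k}{\lambda_0^2u}.\tag{5}$$
Put $x=M^{1/2}\theta$ and $y=M^{1/2}\hat\theta$. The optimal action is $M^{1/2}b^*$, where $b^*=x/\|x\|$. The greedy action is $M^{1/2}b$, where $b$ maximizes $\langle y,\cdot\rangle$ on the unit ball. Its regret per round is $g=\langle x,b^*-b\rangle$. Since $\|b\|\le1$ and $\langle y,b^*-b\rangle\le0$,
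$$\tfrac12\|x\|\,\|b^*-b\|^2\le g\le\langle x-y,b^*-b\rangle\le\|x-y\|\,\|b^*-b\|.$$
Thus $\|b^*-b\|\le2\|x-y\|/\|x\|$, and so
$$g\le\frac{2\|x-y\|^2}{\|x\|}\le\frac{2\lambda_1^2}{\lambda_0\theta_{\min}}\|\hat\theta-\theta\|^2.$$
The expected regret is at most $2\lambda_1ku+\tau\,\mathbb Eg$, with the second term absent if the task ends during estimation. Now apply (5). ∎

## B Proof of Lemma 2: Counting the misses of BOSS

**One expert is close to every task.** Choose a net point $b$ with $\|b-B\|_F\le\alpha/2$, and let $U^*\in\mathcal E$ be its nearest frame. Take a singular value decomposition $b=\sum_{i=1}^m\sigma_ix_iy_i^\top$. Every frame $U\in\mathbb R^{d\times m}$ satisfies
$$\|U-b\|_F^2=m+\|b\|_F^2-2\sum_i\sigma_i\langle Uy_i,x_i\rangle.$$
This is smallest exactly when $Uy_i=x_i$ for all $i$ with $\sigma_i>0$. Hence the span of $U^*$ contains that of $b$, and for every $n$,
$$\operatorname{dist}(\theta_n,U^*)\le\|Bw_n-bw_n\|\le\alpha/2.$$

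**The count.** Let $G$ be the event that $\|\hat\theta_n-\theta_n\|\le\alpha/2$ in every task with $Z_n=1$. Lemma 1 with $u=\tau_1/d$ and $s=\alpha/2$ gives
$$\Pr(G^c)\le N\cdot2d\,(dN^2)^{-2}\le1/N.$$

Let $W_n$ be the total weight before task $n$. On $G$, two things hold whenever $Z_n=1$.

- The expert $U^*$ is within $\alpha$ of $\hat\theta_n$, so it keeps weight 1.
- Every expert farther than $2\alpha$ from $\theta_n$ is farther than $\alpha$ from $\hat\theta_n$. These experts hold weight $q_nW_n$, which is multiplied by $2^{h-1}<3/4$.

No weight ever increases, so on $G$,
$$1\le W_{N+1}\le|\mathcal E|\prod_{n}\Big(1-\frac{Z_nq_n}{4}\Big)\le|\mathcal E|\exp\Big(-\frac14\sum_nZ_nq_n\Big).$$
Thus $\sum_nZ_nq_n\le4\ln|\mathcal E|$ on $G$, and the sum is always at most $N$. The coin $Z_n$ is independent of $\mathcal F_n$, which determines $q_n$. Therefore
$$p\sum_n\mathbb Eq_n=\mathbb E\sum_nZ_nq_n\le4\ln|\mathcal E|+N\Pr(G^c)\le4\ln|\mathcal E|+1.\qquad∎$$

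**Remark.** Duong et al. (2024) bound the covering error and the estimation error by $\alpha$ each. That places the best expert only within $2\alpha$ of $\hat\theta_n$, whereas the penalty threshold is $\alpha$. The two radii $\alpha/2$ above close this small gap without changing the algorithm.

## C Proof of Lemma 3: Counting the dimensions of SPAN

The vectors $v_i$ are linearly independent. Let $Q\in\mathbb R^{d\times k}$ be the frame obtained from them by Gram–Schmidt. The $k\times k$ matrix with columns $Q^\top v_i/s_i$ is triangular with diagonal entries larger than 4, so its determinant is at least $4^k$.

Split column $i$ into a signal part $Q^\top x_i/s_i$, of norm at most $1/s$, and a noise part $Q^\top(v_i-x_i)/s_i$, of norm at most 1. By multilinearity, the determinant is a sum of $2^k$ determinants. Those with more than $m$ signal columns vanish, because the signal parts span at most $m$ dimensions. By Hadamard's inequality, each of the others is at most the product of its column norms, and hence at most $s^{-m}$.

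So $4^k\le2^ks^{-m}$, which gives $k\le m\log_2(1/s)$. ∎
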